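\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\g}{\mathbf{g}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{How Large a Link Cost Can Incomplete Information Overcome?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How expensive can links be in a network that forms by mistake and then lasts forever? Song and van der Schaar showed that myopic agents who must \textit{learn} one another's values can end up in a stable network even though informed agents would never link. We determine the limit of this effect up to a constant factor. Fix the decay factor $\delta\in(0,1)$. Suppose that each of $N$ agents has value at most $1$, that links cost $c>1$, and that the prior mean value is at least $c$. The largest cost at which a non-empty network can emerge and be stable is of order
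\[
N\exp\Bigl(-2\sqrt{\ln N\,\ln(1/\delta)}\Bigr).
\]
The upper bound holds for every such population. The matching construction works for all values bounded below by a fixed positive constant, and for every cost from a large constant up to this order. It produces a regular network and leaves the remaining agents isolated. At the highest costs such outcomes are possible but \textit{improbable}: under uniform random matching, if $c\ge N^{1/3+\varepsilon}$ for a fixed $\varepsilon>0$, the network ends up empty with probability tending to one.
\end{abstract}

\section{Introduction}

How much difference can a temporary lack of information make to the network that ultimately forms? In the model of Song and van der Schaar \cite{SV}, agents link to strangers because they expect them to be valuable. By the time a disappointing link comes up for review, it may lead to enough other agents to be worth keeping. Example 1 of \cite{SV} shows that five agents can be held in a ring in this way, although each is worth less than the cost of a link.\footnote{Numbered results of \cite{SV} refer to the version of November 2013.} In that example the cost is at most $1+\delta-\delta^2-\delta^3\le 32/27$ times an agent's value. This paper asks how far the ratio can be pushed.

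Fix $\delta\in(0,1)$, normalize realized values to be at most $1$, and let the prior mean value cover the cost. Under complete information, no link forms once $c>1$. We show that under incomplete information the corresponding limit is of order
\[
\Psi(N):=N\exp\Bigl(-2\sqrt{\ln N\,\ln(1/\delta)}\Bigr).
\]
Above a constant multiple of $\Psi(N)$, no non-empty network is stable (Theorem \ref{upper}). Below another constant multiple, a non-empty network can emerge and be stable, provided that values are bounded away from zero and $c$ exceeds a constant (Theorem \ref{lower}). Since $\Psi(N)=N^{1-o(1)}$, agents can go on paying for links that each cost more than the combined value of $N^{0.99}$ partners.

The limit comes from a trade-off. If agents have few links, paths are long and decay destroys the benefits. If they have many, the benefits are divided among too many links to pay for each one. To attain the limit we need a network in which every existing link is the only short route to many agents, while no missing link would be a comparable shortcut. We also need myopic agents to be able to build it. Both requirements are met by an explicit network on words, which is assembled with the help of temporary hubs.

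The construction uses a carefully chosen order of meetings, and some such restriction is necessary. When pairs meet uniformly at random and $c\ge N^{1/3+\varepsilon}$, with high probability the network never contains a cycle and eventually disappears (Theorem \ref{random}). Thus, over a wide range of costs, the statement that a network \textit{can} emerge and be stable cannot be strengthened to the statement that this happens with probability bounded away from zero.

\section{Literature Review}

The payoffs are those of the connections model of Jackson and Wolinsky \cite{JW}, and the dynamics follow \cite{Watts} and \cite{JWa}. Jackson and Wolinsky observed that non-empty networks can be pairwise stable when a link costs more than a neighbor is worth. Watts \cite{Watts} noted that informed myopic agents never leave the empty network in that case. The closest work is \cite{SV}, which shows that incomplete information removes this obstacle. However, if values are at most $1$, none of the non-empty families in Theorem 2 of \cite{SV} is stable for $c\ge 1/(1-\delta)$, however many agents there are. Later papers treat foresighted agents \cite{SV2}, gradual learning of quality \cite{ZV}, and biased beliefs with type-dependent costs \cite{ZC}. We know of no earlier determination of the order of the largest sustainable cost, even for pairwise stability in the symmetric model of \cite{JW}. Theorems \ref{upper} and \ref{lower} settle that static question as well.

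Several of our tools have precedents. Corbo and Parkes \cite{CP} used graphs close to the Moore bound as stable networks in a game with linear distance costs. Lemma \ref{sum} is a form of the familiar substitutability of an agent's own links; see \cite{CI}. Our network is a modified quotient of a layered de Bruijn graph. Graphs on words and quotients by polarities are standard in the degree--diameter problem \cite{Delorme,GFY}, and we claim no novelty for the network as a graph of small diameter. What we prove about it is that its links are much more valuable than its missing links, and that it can emerge. Finally, Theorem \ref{random} uses the diameter bound of Addario-Berry, Broutin and Reed \cite{ABR} for the random minimum spanning tree. It also borrows their idea of studying that tree through an early giant component and the pieces that attach to it.

Section 3 sets out the model. Section 4 determines the largest sustainable cost and the welfare attainable there. Section 5 studies random selection paths, and Section 6 concludes. Lemmas and the proposition are proved in the Appendix.

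\section{Model}

The model is that of \cite{SV}.

\subsection{Networks and Payoffs}

There are $N$ agents. Agent $i$ has a type $k_i$ and a \textit{value} $f_i=f(k_i)>0$. Types are drawn independently from a common prior, under which the mean value is $\E[f]$. A network $\g$ is a set of undirected links, and $d_\g(i,j)$ is the distance between $i$ and $j$, which is infinite if they are not connected. The \textit{gross benefit} of $i$ is
\[
b_i(\g)=\sum_{j\ne i}\delta^{d_\g(i,j)-1}f_j ,
\]
and his payoff is $b_i(\g)$ minus $c$ times his number of links. The \textit{worth} to $i$ of the link $ij$, whether present or not, is $b_i(\g+ij)-b_i(\g-ij)$.

Throughout, $\delta\in(0,1)$ is fixed. We write $\lambda=\ln(1/\delta)$ and $\omega(x)=\sqrt{\lambda\ln x}$, so that $\Psi(N)=Ne^{-2\omega(N)}$.

\subsection{Dynamic Network Formation Game}

The network is initially empty. Two agents are \textit{strangers} if they have never been connected, directly or indirectly. An agent knows the values of all non-strangers and evaluates each stranger at $\E[f]$. In each period one pair is selected, uniformly and independently. The link between them is present at the end of the period if and only if its expected worth is at least $c$ to both. This is the outcome of the stable optimistic equilibrium of \cite{SV}.

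A network, together with the agents' information, is \textit{stable} if no further selection changes it. It \textit{can emerge and be stable} if some finite selection path leads to it and leaves it stable. As in \cite{SV}, results are stated for a given realization of the types.

\begin{asm}\label{A}
$f_i\le 1<c\le \E[f]$ for every agent $i$.
\end{asm}

In words, every agent is low-value, but strangers look attractive.\footnote{When $c$ grows with $N$, so must the prior mean. This is compatible with a correct prior. If the value is $cN^2$ with probability $N^{-2}$ and $1$ otherwise, then Assumption \ref{A} holds with probability at least $1-1/N$.} Under complete information the network would stay empty forever. We will repeatedly use three consequences of the rules and Assumption \ref{A}:
\begin{itemize}
\item[1.] Two strangers link when they are selected.
\item[2.] If $i$ has no stranger in $j$'s component, he evaluates $ij$ at its true worth. In particular, this applies to every existing link.
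\item[3.] If $j$ has no other link and is known to $i$, then $i$ refuses or severs $ij$.
\end{itemize}

\section{Analysis}

\subsection{An Upper Bound on the Cost}

We begin with a budget constraint on an agent's links.

\begin{lem}\label{sum}
In any network $\g$, the worths to $i$ of his existing links sum to at most $b_i(\g)$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\begin{thm}\label{upper}
Under Assumption \ref{A}, if some non-empty network is stable, then
\[
c\le \frac{6}{\delta^2(1-\delta)}\,\Psi(N).
\]
\end{thm}

\begin{proof}
Let $\Delta\ge1$ be the maximum degree. Put $\bar\Delta=\max\{\Delta,2/\delta\}\le 2\Delta/\delta$ and $x=\ln N/\ln\bar\Delta$. At most $\min\{\bar\Delta^s,N\}$ agents are at distance $s$ from any agent $i$. Since $\delta\bar\Delta\ge2$,
\begin{equation}\label{benefit}
b_i(\g)\le\sum_{1\le s\le x}\delta^{s-1}\bar\Delta^s+\sum_{s>x}\delta^{s-1}N
\le\frac{3N\delta^{x-1}}{1-\delta}
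=\frac{3N}{\delta(1-\delta)}\exp\Bigl(-\frac{\omega(N)^2}{\ln\bar\Delta}\Bigr).
\end{equation}
Take $i$ of degree $\Delta$. Each of his links is worth at least $c$ to him, so $c\Delta\le b_i(\g)$ by Lemma \ref{sum}. Hence
\begin{equation}\label{tradeoff}
c\le\frac{6N}{\delta^2(1-\delta)}\exp\Bigl(-\ln\bar\Delta-\frac{\omega(N)^2}{\ln\bar\Delta}\Bigr).
\end{equation}
The theorem follows because $y+\omega^2/y\ge2\omega$ for all $y>0$.
\end{proof}

This proof uses only the condition that nobody wishes to sever a link. It ignores the incentive to add links, and it ignores the formation process. We now show that these further requirements cost no more than a constant factor.

\subsection{A Stable Network on Words}

Fix $\eta\in(0,1]$ and suppose that all values lie in $[\eta,1]$. Given a large cost $c$, let $r$ be the least odd integer with $r-1\ge\sqrt{(\ln c)/\lambda}$. Let $q$ be the least positive integer with
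\begin{equation}\label{qdef}
\eta(1-\delta)(\delta q)^{r-1}\ge4c .
\end{equation}
In Sections 4.2 and 4.3, and in the proofs of the lemmas stated there, asymptotic notation refers to $c\to\infty$ and depends only on $\delta$ and $\eta$. We have $\lambda(r-1)=\omega(c)+O(1)$ and $\ln q=(\ln c)/(r-1)+O(1)=\omega(c)+O(1)$. In particular $r/q\to0$, so the two sides of \eqref{qdef} have ratio tending to one. Therefore
\begin{equation}\label{sizes}
(\delta q)^{r-1}=\Theta(c),\qquad q=\Theta(e^{\omega(c)})=c^{o(1)},\qquad r=\Theta(\ln q),\qquad q^r=\Theta(ce^{2\omega(c)}).
\end{equation}

\begin{defn}
Let $V$ be the set of pairs $(\sigma,x)$, where $\sigma\in\mathbb Z_2$ is a side and $x=(x_i)_{i\in\mathbb Z_r}$ is a word with letters in $\{0,\dots,q-1\}$. For a type $s\in\{0,1\}$ and a letter $\beta$, the move $(s,\beta)$ takes $(\sigma,x)$ to $(\sigma+s,y)$, where
\[
y_s=\beta,\qquad y_i=x_{2s-i}\quad(i\ne s).
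\]
The move is forbidden if $s=0$ and $\beta=x_0$, and allowed otherwise. The network $\Gamma$ links each vertex of $V$ to those obtained from it by one allowed move.
\end{defn}

In words, a move reflects a circular word about position $s$ and overwrites the letter in that position. An allowed move $(s,\beta)$ is undone by the allowed move $(s,x_s)$. Distinct allowed moves from a vertex lead to distinct other vertices. So $\Gamma$ is an undirected $(2q-1)$-regular network on $2q^r$ vertices. We write $d$ for its distance, and $d(S,w)$ for the distance from a set $S$ to $w$.

To follow a sequence of moves from $u=(\sigma,x)$, think of the letters as lying in $r$ \textit{cells} that the reflections carry around. Cell $m\in\mathbb Z_r$ starts in position $m$. The \textit{track} of the sequence is a walk on the integers starting at $0$: a move of type $s$ crosses the unique edge $\{m-1,m\}$ at the current point for which $m\equiv s\pmod 2$. The \textit{span} is the number of distinct edges crossed. A sequence is \textit{straight} if its track never turns back.

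\begin{lem}\label{track}
For sequences of moves from $u=(\sigma,x)$, allowed or not:
\begin{itemize}
\item[1.] Crossing $\{m-1,m\}$ overwrites cell $m\bmod r$. When the track is at $p$, the side is $\sigma+\lceil p/2\rceil$, and cell $m$ is in position $m-p$ if $p$ is even and $p+1-m$ if $p$ is odd.
\item[2.] For $0\le\ell\le r-1$, the sequences of span at most $\ell$ end in at most $2r^2q^\ell$ vertices. Consequently, for large $c$,
\begin{equation}\label{ball}
\sum_{w:\,d(u,w)\le\ell}\delta^{d(u,w)}\le4r^2(\delta q)^\ell .
\end{equation}
\item[3.] Every $w\in V$ is the end of exactly one straight sequence of $r$ moves.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

We call the sequence in part 3 the \textit{direct route} from $u$ to $w$. It may contain forbidden moves, but the next lemma shows that these do little harm. Relative to $u=(\sigma,x)$, call a position of another word \textit{marked} if the letter in it occurs somewhere in $x$.

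\begin{lem}\label{cover}
Let $u,w\in V$.
\begin{itemize}
\item[1.] If $w$ has no marked position, or has exactly one and it is position $0$ or $1$, then $d(u,w)\le r$.
\item[2.] If $w$ has at most one marked position, then $d(u,w)\le r+1$. Hence at most $r^4q^{r-2}$ vertices $w$ satisfy $d(u,w)\ge r+2$.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\begin{lem}\label{gap}
Place agents with values in $[\eta,1]$ on the vertices of $\Gamma$ in any way. For large $c$, every link of $\Gamma$ is worth at least $2c$ to both of its ends. Every missing link within $V$ is worth $O(cr^4/q)=o(c)$ to both of its ends.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

The gap between the two worths tends to infinity. This is why one family of networks serves for all large costs and tolerates heterogeneous values.

\subsection{Emergence}

Ignorance pays for any spanning tree, but information is complete as soon as such a tree has formed. Almost all links of $\Gamma$ must therefore be formed by agents who know that their partners are low-value. We use the initial tree to create hubs that make these links attractive, and then remove the hubs.

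\begin{thm}\label{lower}
For every $\delta\in(0,1)$ and $\eta\in(0,1]$ there are constants $a,c_0>0$ with the following property. If Assumption \ref{A} holds, all values are at least $\eta$, and
\[
c_0\le c\le a\,\Psi(N),
\]
then $\Gamma$, with all remaining agents isolated, can emerge and be stable.
\end{thm}

\begin{proof}
Let $U\subset V$ consist of the vertices with letter $0$ in positions $-1,0,1,2$. Every vertex is within distance $8$ of $U$. Indeed, the track $0\to2\to-2\to0$ overwrites each of the cells $-1,0,1,2$ twice and returns all cells to their initial positions. In each of these cells, first write a letter different from $0$ and from the current one, and then write $0$. All these moves are allowed.

Call a set \textit{scattered} if its members are at mutual distance at least $3$ in $\Gamma$. Let $V_1$ be a maximal scattered subset of $U$, so that $d(V_1,w)\le10$ for all $w$. A vertex has at most $(2q-1)^2$ others within distance $2$. Greedy coloring therefore partitions $V\setminus V_1$ into scattered sets $V_2,\dots,V_M$ with $M\le4q^2$.

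Besides the agents placed on $V$, designate a root $o$, hubs $h_1,\dots,h_M$, and $J=\lceil c/(\eta\delta^2(1-\delta))\rceil$ followers for each hub. By \eqref{sizes}, this requires at most
\[
2q^r+4q^2(J+1)+1\le Cce^{2\omega(c)}
\]
agents, for a constant $C\ge1$. Put $a=1/C$. If $c\le a\Psi(N)$, then $c\le N$ and $Cce^{2\omega(c)}\le Cce^{2\omega(N)}\le N$, so there are enough agents. Call any others \textit{spare}. The selection path has six steps.

\medskip
\textit{Step 1: form a tree.} Link $o$ to every hub and every spare agent. Link each $h_j$ to its followers and to all of $V_j$. These links form a spanning tree, so each joins two strangers and is accepted. From now on information is complete.

\medskip
\textit{Step 2: form the links of $\Gamma$, in any order.} Consider $uv\in\Gamma$ with $v\in V_j$. Since $V_j$ is scattered, neither $u$ nor any $\Gamma$-neighbor of $u$ other than $v$ belongs to $V_j$. Hubs are not linked to each other. Hence $u$ is at distance at least $3$ from $h_j$ before $uv$ forms, and at distance $2$ afterwards. The followers of $h_j$ alone make the link worth at least $J\eta(\delta^2-\delta^3)\ge c$ to $u$. The same argument applies to $v$, so the link forms.

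\medskip
\textit{Step 3: remove the followers and spare agents.} Each has a single link, which is severed when selected.

\medskip
\textit{Step 4: remove $h_2,\dots,h_M$ in turn, and then $o$.} Consider a remaining link $h_jv$ with $j\ge2$ and $v\in V_j$. Without it, $h_j$ is still within distance $2$ of $o$ and of every remaining hub. Through $o$ and $h_1$, he is also within distance $13$ of all of $V$. The only neighbor of $v$ outside $V$ is $h_j$, so a path beginning with $h_jv$ needs at least three links to reach $o$ or another hub. A shortest path beginning with $h_jv$ therefore stays in $V$. Thus the link matters to $h_j$ only for vertices $w$ with $d(v,w)\le12$. By Lemma \ref{track} and \eqref{sizes}, it is worth at most $2r^2q^{12}=o(c)$ to him, and he severs it. After all his links to $V_j$ are gone, $o$ severs $oh_j$. At the end of this step, $h_1$ severs $oh_1$.

\medskip
\textit{Step 5: reduce the degree of $h_1$.} The network now consists of $\Gamma$ and links from $h_1$ to a set $S\subset V_1$. Separating the vertices with $d(S,w)\le r-2$ from the rest and using \eqref{ball}, we obtain
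\[
b_{h_1}\le\sum_{w\in V}\delta^{d(S,w)}\le4r^2(\delta q)^{r-2}|S|+2q^r\delta^{r-1}.
\]
By Lemma \ref{sum}, one of his links is worth $O(cr^2/q+cq/|S|)$ to him. This is $o(c)$ whenever $|S|\ge q^{3/2}$. Select such links one at a time, until $|S|<q^{3/2}$.

\medskip
\textit{Step 6: let the members of $S$ drop $h_1$.} For $v\in S$, the link $vh_1$ is worth at most $1+\sum_w\delta^{d(S,w)}$ to $v$, where the sum is over $w\in V$ with $d(S,w)+2<d(v,w)$. Split the sum into three parts.
\begin{itemize}
\item[a.] Vertices with $d(S,w)\le r-3$ contribute at most $4r^2(\delta q)^{r-3}|S|$, by \eqref{ball}.
\item[b.] Among vertices with $d(S,w)=r-2$, at most $2r^2q^{r-3}|S|$ are reached from $S$ with span at most $r-3$. The others are reached by straight sequences of $r-2$ moves. Such a sequence leaves untouched either cells $-1,0$ or cells $1,2$, and these contain $0$ for \textit{every} starting vertex in $S\subset U$. With two directions and two sides, there are at most $4q^{r-2}$ such ends in total.
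\item[c.] Vertices with $d(S,w)\ge r-1$ enter the sum only if $d(v,w)\ge r+2$. There are at most $r^4q^{r-2}$ of these, by Lemma \ref{cover}.
\end{itemize}
Each vertex in (b) and (c) contributes at most $\delta^{r-2}$. The worth is thus at most $1+O(cr^2/\sqrt q+cr^4/q)=o(c)$, and $v$ severs the link. The bound remains valid as $S$ shrinks, so $h_1$ becomes isolated.

\medskip
What remains is $\Gamma$ and isolated agents, with complete information. Nobody accepts a link to an isolated agent. By Lemma \ref{gap}, no link within $V$ is added or severed. Taking $c_0$ large enough for all the estimates above completes the proof.
\end{proof}

Theorems \ref{upper} and \ref{lower} can also be read as a statement about critical mass. For large $c$ and values in $[\eta,1]$, the smallest population in which incomplete information can leave a permanent network has size $\Theta\bigl(c\,e^{2\sqrt{\ln c\,\ln(1/\delta)}}\bigr)$. Moreover, all incentives in the final network are strict, and Theorem \ref{upper} uses only the severance condition. Setting all values to $1$, we conclude that $\Theta(\Psi(N))$ is also the order of the largest cost at which the symmetric connections model of \cite{JW} has a non-empty pairwise stable network.

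\subsection{Social Welfare}

Following \cite{SV}, let $W_C$ and $W_{IC}$ be the largest sums of payoffs over networks that can emerge and be stable, under complete and incomplete information respectively. Assumption \ref{A} gives $W_C=0$. Near the largest sustainable cost we can also determine $W_{IC}$.

\begin{prop}\label{welfare}
Let Assumption \ref{A} hold, let all values be at least a fixed $\eta>0$, and write $\omega=\omega(N)$. Suppose that $N\to\infty$ with $\Psi(N)e^{-o(\omega)}\le c\le a\Psi(N)$. Then:
\begin{itemize}
\item[1.] Every non-empty stable network has maximum degree $e^{(1+o(1))\omega}$.
\item[2.] $W_{IC}=N^2e^{-(1+o(1))\omega}$, whereas a star yields welfare of order $N^2$.
\end{itemize}
\end{prop}

\begin{proof}
See Appendix.
\end{proof}

At these costs, incomplete information can raise welfare from zero to $N^{2-o(1)}$, but it cannot recover a constant share of the efficient level. The reason is that no stable network has an agent of polynomially large degree, so most distances are long.

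\section{Random Selection Paths}

The simulations in \cite{SV} suggest that, for moderate parameters, incomplete information often changes the outcome. We show that this cannot extend to most of the range in Theorem \ref{lower}. In this section, \textit{with high probability} (whp) means with probability tending to one as $N\to\infty$.

Let $\mathcal M_t$ be the graph of all pairs selected by period $t$. Let $F$ consist of the pairs that join two components of this graph when they are first selected. Almost surely $F$ is a spanning tree. The network at period $t$ is contained in $\mathcal M_t$, so each pair in $F$ consists of strangers when first selected. It therefore forms a link, which lasts at least until the pair is selected again.

By Kruskal's algorithm, $F$ is distributed as the minimum spanning tree of the complete graph with independent uniform edge weights. The main theorem of \cite{ABR} states that the diameter $D$ of this tree satisfies $\E[D]=\Theta(N^{1/3})$. Put $T=\lceil N\ln N\rceil$ and $\Lambda=(\ln N)^{13}$.

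\begin{lem}\label{mst}
With high probability, all of the following hold:
\begin{itemize}
\item[1.] $\mathcal M_T$ is connected, at most $\Lambda$ of the first $T$ selections repeat an earlier one, and $D\le N^{1/3}\ln N$.
\item[2.] $\sum_w\delta^{d_F(v,w)}\le\Lambda$ for every agent $v$.
\item[3.] Deleting from $F$ the pairs selected more than once by period $T$ leaves a component $Z$ that contains all but at most $\Lambda$ agents.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

Part 2 says that $F$ alone makes nobody very attractive. This does not settle the matter. An agent who is cut off early remains a stranger to those who join later, and he can collect new links from them long afterwards. The main task is to bound the number of such links.

\begin{thm}\label{random}
Fix $\varepsilon>0$. Under Assumption \ref{A}, if $c\ge N^{1/3+\varepsilon}$, then with high probability the network never contains a cycle and is empty from some period on. The convergence is uniform in the cost, the values and the prior.
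\end{thm}

\begin{proof}
The event in Lemma \ref{mst} is determined by the first $T$ selections. Condition on a history in which it holds, and let $Y$ be the set of agents outside $Z$. The members of $Z$ are connected in period $T$. Hence every pair of strangers from then on includes a member of $Y$.

Say that an agent \textit{learns} in a period if his set of strangers shrinks. Fix $i\in Y$, let $S$ be his set of strangers at the end of period $T$, and suppose that $n=|S|\ge1$. Let $\theta$ be the first later period in which $i$ is selected with a member of $S$, and call that member $j$. Then $j$ is uniform on $S$ and independent of the selections before $\theta$. Since strangers link when selected, $i$ first becomes connected to $j$ in some period $\theta'\in(T,\theta]$.

Call $j'\in S$ a \textit{companion} if $j,j'\in Z$ and no pair on the $F$-path between them is selected in $(T,\theta)$. The pair $ij$ is not in $F$, because $i$ and $j$ have not met by period $T$. So a companion is connected to $j$ throughout $[T,\theta]$, and $i$ learns the values of all companions in the single period $\theta'$.

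We bound the expected number of non-companions. The event $j\in Y$ has probability at most $|Y|/n$ and so contributes at most $|Y|$. Agents $j'\in Y$ contribute at most $|Y|$. For $j,j'\in Z$, the path between them has at most $D$ pairs. The probability that one of these is selected before all $n$ pairs between $i$ and $S$ is at most $D/n$. Thus the expected number of periods after $T$ in which $i$ learns is at most $1+2|Y|+D$. Sum over $i\in Y$ and apply Markov's inequality. Whp there are at most $\frac12N^{1/3+\varepsilon/2}$ periods after $T$ in which any two strangers become connected. Assume that this holds.

Let $\tau\le\infty$ be the first period in which a link forms although one of the two agents has no stranger in the other's component. Before $\tau$, every new link joins two components and connects some strangers. In particular, the network is a forest. Let $X$ be the set of links outside $F$ that form before $\tau$. We have just bounded the number of those formed after $T$. For the earlier ones, take $t=\min\{T,\tau-1\}$. The network at period $t$ is a forest in $\mathcal M_t$, so it has no more links than the maximal forest $F\cap\mathcal M_t$. Every link of the latter has been formed. Hence the number of other formations by period $t$ is at most the number of severances, which is at most $\Lambda$. It follows that $|X|\le N^{1/3+\varepsilon/2}$ for large $N$.

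Now let $\g\subset F\cup X$ and let $j$ be any agent. A shortest path from $j$ in $\g$ ends with a possibly trivial path in $F$, which starts at $j$ or at an end of a link in $X$. By part 2 of Lemma \ref{mst}, for large $N$,
\[
\sum_w\delta^{d_\g(j,w)}\le(2|X|+1)\Lambda<c .
\]
The left side bounds the true worth to any other agent of a link to $j$, present or not. If $\tau$ were finite, the agent with no stranger in the other's component would therefore refuse the link in period $\tau$. So $\tau=\infty$, and the network is always a forest.

The same inequality shows that every link is severed when it is next selected. Only finitely many formations occur, since each reduces the number of pairs of strangers. Almost surely every pair is selected infinitely often, so the network is eventually empty.
\end{proof}

\section{Conclusion and Future Research}

For fixed decay, values in $[\eta,1]$ and a prior mean that covers the cost, incomplete information raises the largest cost at which a network can form and persist from at most $1$ to order $\Psi(N)$. This order cannot be improved. For costs between $N^{1/3+\varepsilon}$ and $a\Psi(N)$, a permanent network arises with positive probability, but that probability vanishes as the population grows.

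Two questions remain open. First, we do not know whether the exponent $1/3$ in Theorem \ref{random} can be lowered, and we have not shown that a permanent network is likely at smaller costs. Second, the hubs and their followers end up isolated in our construction. It would be interesting to know whether a stable network containing \textit{all} $N$ agents can emerge at a cost of order $\Psi(N)$.

\appendix
\section*{APPENDIX}

\begin{proof}[Proof of Lemma \ref{sum}]
Deleting $ij$ lowers the term of agent $w$ in $b_i(\g)$ only if every shortest path from $i$ to $w$ begins with $ij$. For each $w$ this holds for at most one $j$, and the loss is at most the whole term.
\end{proof}

\begin{proof}[Proof of Lemma \ref{track}]
1: The formulas hold at $p=0$. Let $s\in\{0,1\}$ be the parity of $m$. The position formulas at $p=m-1$ and $p=m$ both put cell $m$ in position $s$, and they are exchanged by the reflection $i\mapsto2s-i$. Also $\lceil m/2\rceil-\lceil(m-1)/2\rceil=s$. The claim follows by induction on the number of moves.

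2: The end of a sequence of span $j\le r-1$ is determined by the interval its track visits, the final point of the track, and the final letters in the $j$ overwritten cells. There are at most $(j+1)^2q^j\le r^2q^j$ possibilities. Summing over $j\le\ell$ gives the first claim. In particular, at most $2r^2q^j$ vertices are at distance $j$ from $u$. This gives \eqref{ball} once $\delta q\ge2$.

3: A straight track of length $r$ ends at $r$ or $-r$. In both cases every cell is overwritten once, and cell $m$ ends in position $1-m$. The rightward track ends on side $R:=\sigma+(r+1)/2$, and the leftward track ends on the other side, $L:=\sigma+(r-1)/2$. So the side of $w$ determines the direction, and its word determines the letters written.
\end{proof}

The next two proofs use the tracks of length at most $r$ and span exactly $r-1$. Each turn repeats an edge, so such a track is either straight or turns once, just after its first move or just before its last. Each leaves one cell untouched. Part 1 of Lemma \ref{track} gives the following restrictions on the final side and the final word $y$, starting from $(\sigma,x)$.
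\[
\begin{array}{c|l|c|l}
\text{Row}&\text{Track}&\text{Side}&\text{Untouched letter}\\ \hline
1&0\to r-1&L&y_1=x_0\\
2&0\to 1-r&L&y_0=x_1\\
3&0\to-1\to r-2&L&y_0=x_{-1}\\
4&0\to r-1\to r-2&L&y_{-1}=x_0\\
5&0\to1\to2-r&R&y_1=x_2\\
6&0\to1-r\to2-r&R&y_2=x_1
\end{array}
\]

\begin{proof}[Proof of Lemma \ref{cover}]
Let $u=(\sigma,x)$, and let $w$ have word $y$ and at most one marked position. On a straight sequence of at most $r$ moves, a forbidden move leaves a cell with its initial letter and so produces a marked position. If the direct route to $w$ has no forbidden move, then $d(u,w)\le r$. Otherwise $w$ has exactly one marked position $i$, the route overwrites cell $1-i$ by a move of type $0$, and $y_i=x_{1-i}$. We treat this remaining case.

For $1\le m\le r$, cell $m$ is overwritten by a move of type $m\bmod2$ on a rightward route, and of type $(m-r)\bmod2$ on a leftward route. These types are opposite because $r$ is odd.

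1: If $i\in\{0,1\}$, the cell in question is cell $1$ or cell $r$. Both have type $1$ on a rightward route, so the route is leftward. Thus $w$ is on side $L$, and $y_1=x_0$ if $i=1$, while $y_0=x_1$ if $i=0$. The track in row 1 or row 2, respectively, then reaches $w$ in $r-1$ moves. These moves write only letters absent from $x$, so they are allowed.

2: Let $v$ be the neighbor of $u$ given by the move $(1,x_1)$. Its word has the same letters as $x$, and it lies on the other side. The direct route from $v$ to $w$ therefore runs in the opposite direction, and it overwrites the cell that ends in position $i$ by a move of type $1$. No other position is marked, so this route has no forbidden move. Hence $d(u,w)\le r+1$. Finally, the number of vertices with at least two marked positions is at most $2\binom r2r^2q^{r-2}\le r^4q^{r-2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gap}]
\textit{Existing links.} Let $v$ be obtained from $u=(\sigma,x)$ by the allowed move $(s,\beta)$. Let $E$ be the set of ends of direct routes from $u$ that start with this move and use only allowed moves. Then $|E|\ge(q-1)^{r-1}$, and all of $E$ is within distance $r$ of $u$. If $s=1$, the members of $E$ lie on side $R$ and have $y_0=\beta$. If $s=0$, they lie on side $L$ and have $y_1=\beta\ne x_0$.

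Suppose that $w\in E$ is joined to $u$ by a path of length at most $r$ in $\Gamma-uv$. This path cannot have span $r$, since it would then be the direct route, which uses $uv$. Paths of span at most $r-2$ account for at most $2r^2q^{r-2}$ vertices. For span $r-1$ we consult the table. If $s=1$, only rows 5 and 6 end on the required side, and each prescribes a letter in a position other than $0$. If $s=0$, row 1 is excluded because $\beta\ne x_0$, and rows 2, 3 and 4 each prescribe a letter in a position other than $1$. So span $r-1$ accounts for at most $3q^{r-2}$ members of $E$.

Deleting $uv$ therefore moves at least
\[
(q-1)^{r-1}-(2r^2+3)q^{r-2}\ge\tfrac12q^{r-1}
\]
vertices from distance at most $r$ to distance greater than $r$. Each costs $u$ at least $\eta(1-\delta)\delta^{r-1}$. By \eqref{qdef}, the link is worth at least $2c$ to $u$.

\textit{Missing links.} Adding $uz$ raises $b_u$ by at most $\sum_w\delta^{d(z,w)}$, where the sum is over $w$ with $d(z,w)+1<d(u,w)$. Vertices with $d(z,w)\le r-2$ contribute at most $4r^2(\delta q)^{r-2}$, by \eqref{ball}. Vertices with $d(z,w)\ge r$ enter the sum only if $d(u,w)\ge r+2$, so there are at most $r^4q^{r-2}$ of them.

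The remaining vertices have $d(z,w)=r-1$ and $d(u,w)>r$. At most $2r^2q^{r-2}$ of them are reached from $z$ with span at most $r-2$. The others are reached from $z$ by the track in row 1 or row 2. Each of these rows prescribes the side and the letter in one position $j\in\{0,1\}$. By part 1 of Lemma \ref{cover}, $w$ has a position other than $j$ that is marked relative to $u$. This leaves at most $r^2q^{r-2}$ vertices for each row.

Altogether the link is worth at most $4r^2(\delta q)^{r-2}+(r^4+4r^2)\delta^{r-1}q^{r-2}$ to $u$. By \eqref{sizes}, this is $O(cr^4/q)=o(c)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{welfare}]
1: Inequality \eqref{tradeoff} and the lower bound on $c$ give $\ln\bar\Delta+\omega^2/\ln\bar\Delta\le(2+o(1))\omega$. Hence $\ln\bar\Delta=(1+o(1))\omega$, and $\bar\Delta=\Delta$ for large $N$.

2: Substituting this into \eqref{benefit} and summing over agents gives the upper bound on $W_{IC}$. For the lower bound, $\Gamma$ can emerge and be stable by Theorem \ref{lower}. By Lemmas \ref{sum} and \ref{gap}, each of its $2q^r$ members has payoff at least $c(2q-1)$. By \eqref{sizes}, its welfare is $\Omega(c^2e^{3\omega(c)})$. Since $c=Ne^{-(2+o(1))\omega}$ and $\omega(c)=(1+o(1))\omega$, this is $N^2e^{-(1+o(1))\omega}$. Finally, a star has welfare between $\eta\delta(N-1)(N-2)-2c(N-1)$ and $N^2$, and $c=o(N)$.
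\end{proof}

\begin{proof}[Proof of Lemma \ref{mst}]
Let $G_m$ be the graph of the first $m$ distinct pairs selected. This is the Erd\H os--R\'enyi random graph process, and it determines $F$. We use two standard facts; see \cite{Luczak} and \cite{JLR}.
\begin{itemize}
\item[(i)] If $m\ge0.9N\ln N$, then $G_m$ is connected whp.
\item[(ii)] If $m=N/2+s$ with $N^{2/3}\ll s\ll N$, then whp the largest component of $G_m$ has $(4+o(1))s$ vertices and every other has fewer than $N^{2/3}$.
\end{itemize}
We also use the binomial random graph $G(N,\rho)$ with $\rho=m/\binom N2$. Its most likely number of edges is $m$, so an event is at most $N^2$ times as likely in $G_m$ as in $G(N,\rho)$.

\textit{Part 1.} The expected number of repetitions by period $T$ is $O(T^2/N^2)=O(\ln^2N)$, so whp there are at most $\ln^3N$. Fact (i) then shows that $\mathcal M_T$ is connected whp. The bound on $D$ follows from \cite{ABR} and Markov's inequality.

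\textit{Small components.} Put $\gamma=(\ln N)^{-2}$, $K=\lceil\ln^6N\rceil$ and $m_0=\lceil(1+\gamma)N/2\rceil$. Let $H$ be the largest component of $G_{m_0}$. By (ii), whp $\gamma N\le|H|\le3\gamma N$. For $m\ge m_0$ we have $\mu:=N\rho\ge1+\gamma$. For $K\le k\le N^{2/3}$, the expected number of components of order $k$ in $G(N,\rho)$ is at most
\[
\binom Nk k^{k-2}\rho^{k-1}(1-\rho)^{k(N-k)}\le N\bigl(\mu e^{1-\mu+\mu k/N}\bigr)^k\le Ne^{-\gamma^2k/4}\le Ne^{-(\ln N)^2/4}.
\]
The second inequality holds for large $N$ because $k/N=o(\gamma^2)$, while $(\mu-1-\ln\mu)/\mu$ increases for $\mu\ge1$ and equals $(\frac12+o(1))\gamma^2$ at $\mu=1+\gamma$. By a union bound, whp no $G_m$ with $m\ge m_0$ has a component of order in $[K,N^{2/3}]$. Since $2K<N^{2/3}$, two components of order less than $K$ cannot jump over this interval by merging. Together with (ii), this shows that whp, for all $m\ge m_0$, every component except the one containing $H$ has fewer than $K$ vertices. Call the component containing $H$ the \textit{giant}.

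\textit{Small branches.} The edges of $F$ within $H$ form a spanning tree of $H$ contained in $G_{m_0}$. Deleting them splits $F$ into \textit{branches}, one for each vertex of $H$. Condition on $G_{m_0}$ with $|H|\ge\gamma N$, and fix a vertex of $H$. As the process continues, let $n$ be the size of the giant and let $\xi$ be the number of its vertices in the chosen branch. Initially $\xi=1$.

Given the past, and given that the giant next absorbs a particular component of size $s\le K$, the end of the new edge in the giant is uniform. So $\xi$ increases by $s$ with probability $\xi/n$ and otherwise stays the same. Let $\ell=\lceil\ln N\rceil$ and $\phi(\xi)=\prod_{j=0}^{\ell-1}(\xi+jK)$. By convexity,
\[
\phi(\xi+s)-\phi(\xi)\le\frac sK\bigl(\phi(\xi+K)-\phi(\xi)\bigr)=\frac{\ell s}{\xi}\,\phi(\xi).
\]
The expectation of $\phi(\xi)$ thus grows by a factor of at most $1+\ell s/n\le(1+s/n)^\ell$. Hence $\phi(\xi)/n^\ell$ is a supermartingale, if we stop it when a non-giant component of order at least $K$ is present. Its initial value is at most $(\ell K/(\gamma N))^\ell$, and if it is never stopped its final value is at least $(\xi/N)^\ell$. By Markov's inequality, the probability that it is never stopped and the final $\xi$ exceeds $e^2\ell K/\gamma$ is at most $e^{-2\ell}\le N^{-2}$. A union bound shows that whp every branch has $O(\ln^9N)$ vertices.

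\textit{Part 2.} Fix $\nu\in(1,1/\delta)$ and take $\rho=m_0/\binom N2$, so that $N\rho\to1$. Explore $G(N,\rho)$ breadth-first from any vertex. If the current sphere has $z$ vertices, the size of the next is dominated by a binomial variable with parameters $Nz$ and $\rho$. By the Chernoff bound, it exceeds $\nu\max\{z,\ln^2N\}$ with probability $e^{-\Omega(\ln^2N)}$. So whp every sphere of every radius $j$ in $G_{m_0}$ has at most $\nu^j\ln^2N$ vertices. Distances in $F$ between vertices of $H$ are at least those in $G_{m_0}$. Hence $\sum_{y\in H}\delta^{d_F(x,y)}\le\ln^2N/(1-\nu\delta)$ for all $x\in H$. If $v$ and $w$ lie in the branches of $x$ and $y$, then $d_F(v,w)\ge d_F(x,y)$. It follows that $\sum_w\delta^{d_F(v,w)}=O(\ln^{11}N)$ for all $v$.

\textit{Part 3.} Rank the pairs in order of first selection. By symmetry, the sequence of ranks selected is independent of which pair has which rank. Given the process $(G_m)$, each pair is therefore selected more than once by period $T$ with probability at most $T/\binom N2$. When $|H|\le3\gamma N$, the expected number of such pairs among the edges of $F$ within $H$ is $O(\gamma\ln N)=o(1)$. So whp all deleted edges lie in branches. There are at most $\ln^3N$ of them, and each separates at most one branch's vertices from $H$. In total, $O(\ln^{12}N)$ agents are separated from $H$.
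\end{proof}

\end{document}
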